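# When a constraint leaves the optimal policy independent of the initial state

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a Markov decision process (MDP) has constraints or a risk-sensitive objective function, a policy that is optimal at the start can cease to be optimal later. Osogami and Morimura gave conditions that were meant to rule this out. We show that their conditions are not sufficient, and we replace them with necessary and sufficient ones. We then work out what these conditions allow. A constraint on the probabilities of the outcomes must be a threshold on a single expected utility, and the later objective functions must then pursue that same expected utility. This holds for arbitrary non-trivial objective functions, including iterated risk measures, without continuity, monotonicity, or stationarity. For criteria that depend only on the distribution of the outcome, we obtain an explicit classification. We also determine exactly when an optimal policy can be kept within a given tolerance of optimality.

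**Keywords:** Markov decision processes, constraints, time-consistency, dynamic risk measures, expected utility

**MSC:** 90C40, 91B16

## 1. Introduction

In a Markov decision process (MDP), an agent chooses actions over time to optimize a criterion of the cumulative reward. If the criterion is the expectation, a policy that is optimal from one state is also optimal from every state that it reaches. This property, called consistency, can fail when the objective function is risk-sensitive or when there are constraints [6, 9, 12].

Osogami and Morimura [14] ask which objective functions and constraints make every MDP consistent. Their main result, Theorem 4.1 of [14], asserts that it suffices for the objective function to be *optimality-consistent* and for the constraints to be *non-decreasing*. They also show how to make any constraint non-decreasing. Together, these statements suggest that any constraint can be repaired.

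We show that this theorem is false as stated and that most constraints admit no repair. Our results are as follows.

1. Consistency is equivalent to the non-decreasing property together with an exchange property that ties the constraints to the objective function (Theorem 4.1).
2. Suppose that the initial constraint restricts the probabilities of the outcomes, as a bound on variance or on expected cost does. In a non-trivial consistent model, this constraint must be a threshold on one expected utility, and the later objective functions must pursue that expected utility (Theorem 4.2). This is our main result.
3. If all criteria depend only on the distribution of the outcome, the consistent models can be listed explicitly, even when the criteria change over time (Theorem 4.3). We assume at least three steps and a last objective function with at least three values. Neither number can be lowered.
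4. Without constraints and with finitely many outcomes, an initial objective function of the distribution can keep its optimal policies $\varepsilon$-optimal exactly when the later objective functions are within $\varepsilon/2$ of monotone functions of a common expected utility (Theorem 4.4).

The closest earlier characterizations [4, 11, 13, 19] concern an objective function or risk measure alone, under assumptions such as continuity or cash additivity. For constrained problems, earlier work gives examples of inconsistency [6, 9] and ways to update the constraint along a solution [5, 6]. Theorem 4.2 treats all objective functions at once, and shows that the constraint alone can force expected utility.

Section 2 presents the counterexample, and Section 3 fixes the model. Section 4 contains the theorems and their proofs. Section 5 applies them to constraints from the literature. Section 6 discusses related work.

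## 2. Dependency on the initial state under a non-decreasing constraint

A courier learns after one step whether the traffic is heavy or light, each with probability $1/2$. In heavy traffic, the trip takes 60 minutes. In light traffic, the courier chooses between a local road, for a total of 60 minutes, and an expressway, for a total of 20 minutes. With $X$ the total time, the problem is

$$
\text{minimize } \mathsf E[X]\quad\text{subject to}\quad \mathsf{Var}[X\mid s]\le 100\ \text{ at the current state and every later state } s. \tag{1}
$$

This is the repaired formulation (15) of [14]. Its objective function is optimality-consistent and its constraint is non-decreasing.

| Choice in light traffic | $\mathsf E$ at departure | $\mathsf{Var}$ at departure | $\mathsf E$ in light traffic | $\mathsf{Var}$ in light traffic |
|---|---|---|---|---|
| Local road | 60 | 0 | 60 | 0 |
| Expressway | 40 | 400 | 20 | 0 |

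At departure, only the local road is feasible, so it is optimal. In light traffic, both roads are feasible and the expressway is strictly better. The MDP is therefore inconsistent, contrary to Theorem 4.1 of [14].

The proof in [14] splices a better continuation into a policy and shows that the objective function improves. It does not check that the new policy is feasible from the earlier state. In this example it is not.

## 3. Markov decision processes

Fix a horizon $N\ge2$ and a set $Z$ of outcomes. We take $Z=\mathbb R$ for cumulative reward and $Z=\mathbb R^k$ for several types of reward and cost. Let $\Delta(E)$ be the set of finitely supported distributions on a set $E$, and let $\delta_e$ be the point mass at $e$.

An MDP has finitely many states at each time $n=0,\dots,N$. As in [14], a state records its history, so it has at most one predecessor. Each state at time $N$ carries an outcome. An action specifies a distribution on the successors of a state, and a policy selects an action at each state. All policies are allowed. Some such assumption is needed, both here and in [14], because even expectation can be inconsistent on a set of policies that is not closed under splicing.

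To cover iterated risk measures, we let the criteria depend on when uncertainty is resolved. Define

$$
\mathcal P_N=Z,\qquad \mathcal P_n=\Delta(\mathcal P_{n+1})\quad(0\le n<N).
$$

We call the elements of $\mathcal P_n$ *prospects* at time $n$. They are the nested distributions of [15] and the adapted laws of [4]. A *branch* of $P$ is a prospect $A$ with $P(A)>0$.

A policy $\pi$ generates a prospect $P^\pi(s)$ at each state $s$. At time $N$, it is the outcome. At earlier times, it is the distribution of $P^\pi(s')$, where $s'$ is the random next state.

The criteria are arbitrary functions $f_n:\mathcal P_n\to\mathbb R$ and $h_n:\mathcal P_n\to\{0,1\}$ for $0\le n<N$. An agent who starts from $s$ at time $n$ solves

$$
\text{maximize } f_n(P^\pi(s))\quad\text{subject to}\quad h_n(P^\pi(s))=1 .
$$

The prospects in $F_n=\{h_n=1\}$ are *feasible*. An optimal policy must be feasible.

The *law* $\mathcal LP\in\Delta(Z)$ is the distribution of the outcome under $P$. At each time $n<N$, every element of $\Delta(Z)$ is the law of some prospect. We write $\operatorname{supp}P$ for the support of $\mathcal LP$, and call $P$ *$W$-valued* if $\operatorname{supp}P\subseteq W$. A criterion is *law-based* if it depends on $P$ only through $\mathcal LP$. We then also regard it as a function on $\Delta(Z)$.

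## 4. Conditions for the independence from the initial state

**Definition 4.1** ([14]). $\mathtt{MDP}_{f,h}$ is *consistent* if the following holds in every MDP and for $1\le n<N$. A policy that is optimal from a state at time $n-1$ is optimal from each successor that it reaches with positive probability.

### 4.1. Preliminaries

Write $B\succ_nA$ if $A,B\in F_n$ and $f_n(B)>f_n(A)$. Note that this notation includes the feasibility of both prospects.

**Definition 4.2** ([14]). The constraint $h$ is *non-decreasing* if, for $1\le n<N$, every branch of a prospect in $F_{n-1}$ belongs to $F_n$.

**Definition 4.3.** The pair $(f,h)$ has the *exchange property* if, for $1\le n<N$,

$$
P\in F_{n-1},\quad B\succ_nA,\quad 0<\lambda\le P(A)
\quad\Longrightarrow\quad
P+\lambda(\delta_B-\delta_A)\succ_{n-1}P. \tag{2}
$$

In these terms, $f$ is optimality-consistent in the sense of [14] if $f_{n-1}$ strictly increases whenever the branches are replaced by ones that are at least as good for $f_n$, and strictly better with positive probability. This implies (2) when $h\equiv1$.

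For $A\in\mathcal P_n$ and $k\le n$, let $A^{(k)}\in\mathcal P_k$ be the prospect that leads to $A$ with probability one. If $h$ is non-decreasing, repeated use of (2) with $\lambda=1$ gives

$$
A^{(k)}\in F_k,\quad B\succ_nA\quad\Longrightarrow\quad B^{(k)}\succ_kA^{(k)}. \tag{3}
$$

For $u:V\to\mathbb R$ with $V\subseteq Z$, write $U(\mu)=\sum_zu(z)\mu(z)$ and $U(P)=U(\mathcal LP)$. A function $g$ *follows* $U$ if $U(B)>U(A)$ implies $g(B)>g(A)$. Such a function ranks by expected utility and may break ties in any way.

A set $C\subseteq\Delta(V)$ is an *upper set* of $U$ if $\nu\in C$, $\mu\in\Delta(V)$, and $U(\mu)>U(\nu)$ imply $\mu\in C$. Equivalently, $\{U>\theta\}\subseteq C\subseteq\{U\ge\theta\}$ for some $\theta\in[-\infty,\infty]$.

We repeatedly use the fact that $\mathbb R$ contains no uncountable family of disjoint nonempty open intervals. Its use to exclude lexicographic preferences is due to Debreu [7].

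### 4.2. Necessary and sufficient conditions

**Theorem 4.1.** $\mathtt{MDP}_{f,h}$ is consistent if and only if $h$ is non-decreasing and $(f,h)$ has the exchange property.

*Proof.* Sufficiency is the splicing argument of [14], with feasibility now supplied by (2). Let $\pi$ be optimal from $s$ at time $n-1$, and let it reach $s'$ with probability $\lambda>0$. Then $A=P^\pi(s')$ is feasible, because $h$ is non-decreasing. Suppose that another policy generates $B\succ_nA$ at $s'$. Following that policy from $s'$ and $\pi$ elsewhere generates $P^\pi(s)+\lambda(\delta_B-\delta_A)$ at $s$. By (2), this contradicts the optimality of $\pi$.

For necessity, let $P\in F_{n-1}$. Take an MDP with a single policy that generates $P$ at a state $s$. This policy is optimal from $s$, so consistency makes every branch of $P$ feasible.

Now let $B\succ_nA$ and $0<\lambda\le P(A)$. Move probability $\lambda$ from the branch $A$ to a new successor $s'$ with two actions, which generate $A$ and $B$. There are now two policies. The one that chooses $A$ is feasible from $s$. It is not optimal from $s'$, and hence not optimal from $s$. The other policy must therefore be feasible and strictly better from $s$, which is (2). ∎

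We can now identify the constraints for which the assertion of [14] is correct.

**Corollary 1.** $\mathtt{MDP}_{f,h}$ is consistent for every optimality-consistent $f$ if and only if, for $1\le n<N$, the set $F_{n-1}$ is either empty or equal to $\Delta(F_n)$.

*Proof.* Sufficiency follows from Theorem 4.1. For necessity, that theorem first gives $F_{n-1}\subseteq\Delta(F_n)$. Fix $B\in F_n$. Let $f_n$ be the indicator of $B$, let the later objective functions be zero, and let the earlier ones be the conditional expectations of $f_n$. This $f$ is optimality-consistent. By (2), moving mass from any other branch to $B$ preserves membership in $F_{n-1}$. Finitely many such moves, with varying $B$, lead from any member of $F_{n-1}$ to any member of $\Delta(F_n)$. ∎

Other constraints are possible if they are built from the objective function.

**Corollary 2.** Let $f$ be optimality-consistent. Let each $\mathcal A_n\subseteq\Delta(\mathbb R)$ be closed under moving mass to larger values. Choose any $F_{N-1}$, and define recursively

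$$
F_{n-1}=\{P\in\Delta(F_n):\ \text{the distribution of } f_n \text{ under } P \text{ lies in } \mathcal A_n\}.
$$

Then $\mathtt{MDP}_{f,h}$ is consistent.

*Proof.* The constraint is non-decreasing. The replacement in (2) keeps all branches feasible and moves mass to a larger value of $f_n$. ∎

Optimality-consistency is not necessary when all policies are allowed. For $N=2$ and no constraints, $f_0=\mathsf E[X]$ and $f_1=\min\{\mathsf E[X],0\}$ satisfy (2). They are not optimality-consistent, as one sees by replacing equally likely sure branches $(-1,100)$ with $(0,0)$. The necessity statements in Lemma 4.1 and Corollary 4 of [14] rely on restricted sets of policies.

### 4.3. Constraints on the distribution of the outcome

We now assume that $h_0$ is law-based, with a set $C\subseteq\Delta(Z)$ of feasible laws. The objective functions and the later constraints remain arbitrary.

Let $V$ be the union of the supports of the members of $C$. Let $\mathcal W$ be the family of sets that are contained in the support of a single member of $C$. A prospect at time $n\ge1$ can occur under an initially feasible policy exactly when its support belongs to $\mathcal W$.

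**Definition 4.4.** For $N\ge3$, the model is *non-trivial* if $f_2$ is not constant on the prospects with support in $\mathcal W$.

**Definition 4.5.** The set $C$ is *probabilistic* if every finite subset of $V$ is contained in a set that is the support both of a member of $C$ and of a non-member.

A probabilistic constraint thus depends on the probabilities of the outcomes, and not only on which outcomes are possible. Some form of non-triviality is unavoidable, because any initial problem is consistent with constant later objective functions and no later constraints.

**Theorem 4.2.** Let $N\ge3$, and let $h_0$ be law-based. Suppose that $\mathtt{MDP}_{f,h}$ is consistent and non-trivial.

**(a)** For $1\le n<N$, every $V$-valued prospect is feasible. If $B\succ_nA$ and $A$ is $V$-valued, then so is $B$.

**(b)** Suppose also that $C$ is probabilistic or that $f_0$ is law-based. Then there is a nonconstant $u:V\to\mathbb R$ such that $C$ is an upper set of $U$ and, on the $V$-valued prospects:

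- $f_1$ follows $U$;
- for $n\ge2$, $f_n$ is a nondecreasing function of $U$, and this function is strictly increasing if $n\le N-2$ and $f_{n+1}$ is not constant on the $V$-valued prospects;
- if $f_0$ is law-based, then $f_0$ follows $U$ on $C$, and $f_1$ is a strictly increasing function of $U$.

Conversely, if $C$ is an upper set of $U$ for a nonconstant $u:V\to\mathbb R$, then $C$ is the initial constraint of a consistent non-trivial model. Its initial objective function can be any law-based function that follows $U$ on $C$.

*Proof.* The proof has six parts.

*Part I: Moving mass within $C$.* Let $1\le n<N$, $m\in C$, and $A\in\mathcal P_n$. Let $\lambda>0$ satisfy $\lambda\mathcal LA\le m$ pointwise. We claim that $A\in F_n$ and that

$$
B\succ_nA\quad\Longrightarrow\quad m'=m+\lambda(\mathcal LB-\mathcal LA)\in C, \tag{4}
$$

with $f_0(m')>f_0(m)$ if $f_0$ is law-based.

Choose $D\in\mathcal P_1$ such that $P=\lambda\delta_{A^{(1)}}+(1-\lambda)\delta_D$ has law $m$. Then $P\in F_0$. Because $h$ is non-decreasing, $A^{(1)}$ and $A$ are feasible. If $B\succ_nA$, then (3) gives $B^{(1)}\succ_1A^{(1)}$, and (2) applied to $P$ proves the claim.

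*Part II: Proof of (a).* By Part I, every prospect at a time $1\le n<N$ with support in $\mathcal W$ is feasible. Taking $\lambda$ in (4) so small that no mass of $m$ vanishes, we also obtain

$$
B\succ_nA,\quad \operatorname{supp}A\subseteq W\in\mathcal W
\quad\Longrightarrow\quad W\cup\operatorname{supp}B\in\mathcal W. \tag{5}
$$

By non-triviality, fix $B_0\succ_2A_0$ with supports in $\mathcal W$. By (5), the set $W_0=\operatorname{supp}A_0\cup\operatorname{supp}B_0$ belongs to $\mathcal W$. It has at least two elements, because $A_0\ne B_0$.

Let $W,W'\in\mathcal W$, with $W\supseteq W_0$ and $W'\ne\emptyset$. Choose $D\in\mathcal P_2$ with support $W$. The two prospects

$$
\tfrac14\delta_D+\tfrac12\delta_{A_0}+\tfrac14\delta_{B_0},
\qquad
\tfrac14\delta_D+\tfrac14\delta_{A_0}+\tfrac12\delta_{B_0}
$$

have support $W$, so they are feasible at time 1. By (2), their values of $f_1$ differ. Any prospect at time 1 with support $W'$ is therefore strictly better or strictly worse than one of them. In either case, (5) gives $W\cup W'\in\mathcal W$.

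Starting from $W_0$ and adding one outcome at a time, we see that $\mathcal W$ contains every finite subset of $V$. This proves the first statement of (a), and (5) proves the second.

*Part III: A utility on a finite set.* Let $W$ be finite, with $W_0\subseteq W\subseteq V$. Let $H_W$ be the space of vectors in $\mathbb R^W$ whose coordinates sum to zero. Let $K_W\subseteq H_W$ be the set of nonempty finite sums

$$
k=\sum_ia_i(\mathcal LB_i-\mathcal LA_i),\qquad a_i>0,\quad B_i\succ_1A_i,
$$

where all $A_i$ and $B_i$ are $W$-valued. This is a convex cone, and it is nonempty by Part II. We claim that

$$
x\in C,\quad k\in K_W,\quad x \text{ and } x+k \text{ are laws with support } W
\quad\Longrightarrow\quad x+k\in C, \tag{6}
$$

with $f_0(x+k)>f_0(x)$ if $f_0$ is law-based.

All coordinates on the segment from $x$ to $x+k$ are at least some $\eta>0$. Put $a=\sum_ia_i$, and take an integer $M\ge2a/\eta$. Starting from $x$, add the vectors $(a_i/M)(\mathcal LB_i-\mathcal LA_i)$ in turn, and perform this round $M$ times. Every intermediate point is within $a/M$ of a point of the segment in each coordinate. Its coordinates are thus at least $\eta/2\ge a_i/M$. Hence (4) applies at every step, which proves the claim.

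Call $W$ *good* if $K_W\ne H_W$. Under either hypothesis of (b), every finite subset of $V$ lies in a good set:

- If $W\supseteq W_0$ is the support of both $x\in C$ and $y\notin C$, then (6) gives $y-x\notin K_W$.
- If $f_0$ is law-based and $W\supseteq W_0$ is the support of $x\in C$, then the strict inequality for $f_0$ gives $0\notin K_W$.

A convex cone that is not the whole of a finite-dimensional space lies in a closed half-space through the origin. For good $W$, there is therefore a nonconstant $u_W:W\to\mathbb R$ with $U_W\ge0$ on $K_W$. For $W$-valued prospects at time 1, it follows that

$$
U_W(B)>U_W(A)\quad\Longrightarrow\quad f_1(B)\ge f_1(A). \tag{7}
$$

*Part IV: Strictness and ties.* Let $W\subseteq V$ be any set, let $u:W\to\mathbb R$ be nonconstant, and let $1\le n\le N-2$. In this part, all prospects are $W$-valued and hence feasible. We prove two statements.

(S) Suppose that $U(Q)>U(P)$ implies $f_n(Q)\ge f_n(P)$, and that $f_{n+1}$ is not constant. Then $f_n$ follows $U$.

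(T) If $f_n$ follows $U$, then $B\succ_{n+1}A$ implies $U(B)>U(A)$.

For (S), let $U(Q)>U(P)$ and $B\succ_{n+1}A$. Put $R_A=(1-t)(P+Q)/2+t\delta_A$, and define $R_B$ in the same way. For small $t>0$, both $U(R_A)$ and $U(R_B)$ lie strictly between $U(P)$ and $U(Q)$. The hypothesis and (2) give

$$
f_n(P)\le f_n(R_A)<f_n(R_B)\le f_n(Q).
$$

For (T), suppose that $B\succ_{n+1}A$ and $U(B)\le U(A)$. For each $t$ in a nondegenerate interval, choose $D_t\in\mathcal P_{n+1}$ with $U(D_t)=t$. For $t<t'$, we have

$$
f_n(\tfrac12\delta_A+\tfrac12\delta_{D_t})
<f_n(\tfrac12\delta_B+\tfrac12\delta_{D_t})
<f_n(\tfrac12\delta_A+\tfrac12\delta_{D_{t'}}).
$$

The first inequality is (2), and the second holds because $f_n$ follows $U$. As $t$ varies, the first two terms bound uncountably many disjoint nonempty open intervals, a contradiction.

*Part V: Proof of (b).* Let $W$ be good. By (7) and (S), $f_1$ follows $U_W$. By (T), $U_W(B_0)>U_W(A_0)$. Normalize $u_W$ so that $U_W(A_0)=0$ and $U_W(B_0)=1$.

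Let $W\subseteq W'$ be good sets. The linear forms $U_W$ and $U_{W'}$ are nonzero on $H_W$. They never have strictly opposite signs there, because $f_1$ follows both. They are therefore positive multiples of each other on $H_W$, and the normalization gives $u_W=u_{W'}$ on $W$. Any two good sets lie in a third, so these functions define one $u:V\to\mathbb R$. The function $f_1$ follows $U$ on all $V$-valued prospects.

Let $\nu\in C$ and $U(\mu)>U(\nu)$. Prospects $A,B\in\mathcal P_1$ with laws $\nu,\mu$ satisfy $B\succ_1A$. Then (4) with $\lambda=1$ gives $\mu\in C$, so $C$ is an upper set. If $f_0$ is law-based, the same step shows that $f_0$ follows $U$ on $C$.

Let $n\ge2$, and let $B\succ_nA$ be $V$-valued. By (3), $B^{(2)}\succ_2A^{(2)}$, so (T) gives $U(B)>U(A)$. Equivalently, $U(B)\le U(A)$ implies $f_n(B)\le f_n(A)$. Thus $f_n$ is a nondecreasing function of $U$. The assertion about strict increase follows from (S).

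Finally, let $f_0$ be law-based. Suppose that $B\succ_1A$ are $V$-valued and that $U(B)\le U(A)$. Choose $m\in C$ whose support contains $W_0\cup\operatorname{supp}A$. By (4), there are $\tau,\lambda>0$ such that

$$
m_t=m+t(\mathcal LB_0-\mathcal LA_0)\in C
\quad\text{and}\quad \lambda\mathcal LA\le m_t
\qquad(0\le t\le\tau).
$$

We have $U(m_t)=U(m)+t$. By (4), and because $f_0$ follows $U$ on $C$,

$$
f_0(m_t)<f_0\bigl(m_t+\lambda(\mathcal LB-\mathcal LA)\bigr)<f_0(m_{t'})\qquad(t<t').
$$

This again yields uncountably many disjoint intervals. Hence $f_1$ is a function of $U$, and this function is strictly increasing.

*Part VI: The converse.* For $n\ge1$, let $F_n$ consist of the $V$-valued prospects, and let $f_n=U$ on $F_n$. The constraint is non-decreasing. Each replacement in (2) keeps the prospect $V$-valued and strictly increases $U$, so the exchange property holds. The model is non-trivial because $u$ is not constant on $V$. ∎

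For a constraint that does not change over time, part (a) and Theorem 4.1 give the following.

**Corollary 3.** Let $N\ge3$, and let $h_n(P)=\mathbf 1\{\mathcal LP\in C\}$ for every $n$. A non-trivial model is consistent if and only if $C=\Delta(V)$ and every replacement in (2) among $V$-valued prospects strictly increases the objective function.

Under a weak form of continuity, the only constraints that escape part (b) are essentially of the form "$X\in V$ almost surely."

**Corollary 4.** Under the standing assumptions of Theorem 4.2, suppose that $t\mapsto f_1((1-t)P+tQ)$ is continuous on $[0,1]$ for all $P,Q\in\mathcal P_1$. Then at least one of the following holds:

1. The conclusions of part (b) hold.
2. Every $V$-valued prospect at time 1 whose law is outside $C$ minimizes $f_1$ among the $V$-valued prospects.

*Proof.* If the second statement fails, there are $V$-valued $B\succ_1A$ with $\mathcal LB\notin C$. Given a finite subset of $V$, choose a member of $C$ whose support $W$ contains that subset and $\operatorname{supp}A$. Mix $A$ with a small amount of a prospect with support $W$. By continuity, the result $A'$ satisfies $B\succ_1A'$. By (4) with $\lambda=1$, we have $\mathcal LA'\notin C$. Since $A'$ has support $W$, the set $C$ is probabilistic. ∎

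### 4.4. Law-based objective functions and constraints

Suppose now that all $f_n$ and $h_n$ are law-based, and let $C_n$ be the set of feasible laws at time $n$. The two conditions of Theorem 4.1 then say that, whenever $m\in C_{n-1}$, $\lambda>0$, and $\lambda\nu\le m$,

$$
\nu\in C_n,\qquad\text{and}\qquad
\mu\succ_n\nu\ \Longrightarrow\ m+\lambda(\mu-\nu)\succ_{n-1}m. \tag{8}
$$

**Theorem 4.3.** Let $N\ge3$, let all criteria be law-based, and suppose that $f_{N-1}$ takes at least three values on $C_0$. Then $\mathtt{MDP}_{f,h}$ is consistent if and only if there are $V\subseteq Z$ and $u:V\to\mathbb R$ such that:

1. $C_0\subseteq\Delta(V)$ is an upper set of $U$, and $f_0$ follows $U$ on $C_0$.
2. For $1\le n\le N-2$, we have $C_n=\Delta(V)$, and $f_n$ is a strictly increasing function of $U$ on $\Delta(V)$.
3. $C_{N-1}\supseteq\Delta(V)$, and $f_{N-1}$ is a nondecreasing function of $U$ on $\Delta(V)$. Moreover, $f_{N-1}(\kappa)\le f_{N-1}(\mu)$ for all $\kappa\in C_{N-1}\setminus\Delta(V)$ and $\mu\in\Delta(V)$.

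*Proof.* Suppose that the three conditions hold. Then $C_{n-1}\subseteq\Delta(V)\subseteq C_n$ for $1\le n<N$, which gives the first part of (8). If $\mu\succ_n\nu$ with $\nu\in\Delta(V)$, then $\mu\in\Delta(V)$ and $U(\mu)>U(\nu)$. This gives the second part.

Conversely, suppose that the model is consistent. By (8), $C_0\subseteq C_1\subseteq\dots\subseteq C_{N-1}$. Choose $\alpha\succ_{N-1}\beta\succ_{N-1}\omega$ in $C_0$. By (3), $\alpha\succ_n\beta\succ_n\omega$ for every $n$. The model is thus non-trivial, and Theorem 4.2 gives everything except $C_n\subseteq\Delta(V)$ for $1\le n\le N-2$.

Suppose that $\kappa\in C_n\setminus\Delta(V)$ for such an $n$. By Theorem 4.2(a), every $\kappa'\in C_{n+1}\setminus\Delta(V)$ satisfies $f_{n+1}(\kappa')\le f_{n+1}(\omega)$, and hence

$$
\beta\succ_{n+1}\kappa'. \tag{9}
$$

For $0<t<1$, put

$$
x_t=(1-t)\kappa+t\beta,\qquad y_t=(1-t)\kappa+t\alpha .
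$$

By (8) and (9), we have $x_t\in C_n$, and then $y_t\succ_nx_t$. For $t<t'<1$, write

$$
y_t=(1-t')\kappa+t'\kappa',\qquad \kappa'=\frac{(t'-t)\kappa+t\alpha}{t'}.
$$

The law $\kappa'$ lies outside $\Delta(V)$, and it belongs to $C_{n+1}$ by (8). By (9), we may replace it with $\beta$, which gives $x_{t'}\succ_ny_t$. The intervals $(f_n(x_t),f_n(y_t))$ are therefore nonempty and pairwise disjoint, a contradiction. ∎

Both numerical assumptions are needed. In the following examples, $Z=\mathbb R$.

*Two steps do not suffice.* Take $N=2$, no constraints, and

$$
f_1=\min\{\mathsf E[X],0\},\qquad f_0=\mathsf E[X]+5\cdot\mathbf 1\{X=1\text{ a.s.}\}.
$$

A branch that can be improved has a negative mean, so it is not a component of $\delta_1$. Improving it raises the mean, and (8) holds. Since $f_0(\delta_1)>f_0(\delta_2)$, condition 1 would give $u(2)\le u(1)$. Condition 3 would give $u(2)>u(1)$, by comparing $\frac12(\delta_{-2}+\delta_2)$ with $\frac12(\delta_{-2}+\delta_1)$.

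*Two values do not suffice.* Take $N=3$, $C_0=\Delta(\{0,1\})$, $C_1=C_2=\Delta(\mathbb R)$, and

$$
f_0=\Pr(X=1),\qquad f_1=\Pr(X=1)+2\cdot\mathbf 1\{X\in\{0,1\}\text{ a.s.}\},\qquad f_2=\mathbf 1\{X=1\text{ a.s.}\}.
$$

An improvement at time 2 replaces a branch with $\delta_1$, which raises $f_1$. An improvement at time 1 of a law in $C_0$ stays in $C_0$ and raises $\Pr(X=1)$. Hence (8) holds. Condition 2 would give $V=\mathbb R$ and $u(1)>u(0)$. Condition 1 would then put $(1-t)\delta_1+t\delta_2$ in $C_0$ for small $t>0$, which is false.

### 4.5. Approximate consistency

Section 6 of [14] asks how much is lost by keeping the initial optimal policy after it has become suboptimal. The next theorem determines the smallest worst-case loss that a law-based initial objective function can achieve. A policy is *$\varepsilon$-optimal* from a state at time $n$ if no policy improves $f_n$ there by more than $\varepsilon$.

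**Theorem 4.4.** Let $Z$ be finite, $N\ge2$, $h\equiv1$, and $\varepsilon\ge0$. For arbitrary $f_1,\dots,f_{N-1}$, the following are equivalent.

1. There is a law-based $f_0$ such that, in every MDP, every policy that is optimal at time 0 is $\varepsilon$-optimal from each state that it reaches at times $1,\dots,N-1$.
2. There are $u:Z\to\mathbb R$ and nondecreasing functions $\varphi_n$ such that $|f_n(P)-\varphi_n(U(P))|\le\varepsilon/2$ for all $1\le n<N$ and $P\in\mathcal P_n$.

*Proof.* Under the second statement, take $f_0=U$. An optimal policy maximizes $U$ from every state that it reaches, so it is $\varepsilon$-optimal there.

Assume the first statement. Call $(A,B)$ a *gain* if $f_n(B)>f_n(A)+\varepsilon$, where $A,B\in\mathcal P_n$ and $1\le n<N$. Let $(A,B)$ be a gain, and let $\lambda\mathcal LA\le m$ with $\lambda>0$. Take an MDP whose only choice is between $A$ and $B$, at a state reached with probability $\lambda$, and in which choosing $A$ yields the overall law $m$. That choice is not $\varepsilon$-optimal, so it is not optimal at time 0. Hence

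$$
f_0\bigl(m+\lambda(\mathcal LB-\mathcal LA)\bigr)>f_0(m).
$$

We seek $u$ with $U(B)>U(A)$ for every gain. If there are no gains, take $u=0$. Otherwise, let $K$ be the set of nonempty positive combinations of the vectors $\mathcal LB-\mathcal LA$ over all gains. The subdivision used for (6) gives $f_0(x+k)>f_0(x)$ whenever $k\in K$ and the laws $x$ and $x+k$ have support $Z$.

We claim that no $k\in K$ has $-k\in\overline K$. Suppose otherwise, and take $e$ in the relative interior of $K$. The open segment between a relative interior point of a convex set and a point of its closure lies in the set [17, Theorem 6.1]. Hence $\tau e-k\in K$ for all $\tau>0$.

Let $x$ be uniform on $Z$. Scale $e$ and $k$ so that $x+te$ and $x+te+k$ have positive coordinates for $0\le t\le1$. Then

$$
f_0(x+te)<f_0(x+te+k)<f_0(x+t'e)\qquad(0\le t<t'\le1).
$$

This yields uncountably many disjoint intervals and proves the claim.

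The next step is Aumann's separation argument [2]. Choose $u$ in the relative interior of the dual cone $K^*=\{v\in\mathbb R^Z:v\cdot k\ge0\text{ for all }k\in K\}$. If $u\cdot k=0$ for some $k\in K$, then $v\cdot k=0$ for all $v\in K^*$. This gives $-k\in K^{**}=\overline K$, contrary to the claim. Thus $U(B)>U(A)$ for every gain.

Equivalently, $U(B)\le U(A)$ implies $f_n(B)\le f_n(A)+\varepsilon$. For $t$ in the range of $U$, define

$$
\varphi_n(t)=\sup\{f_n(B):U(B)\le t\}-\varepsilon/2 .
$$

This function is nondecreasing, and $f_n(A)-\varepsilon/2\le\varphi_n(U(A))\le f_n(A)+\varepsilon/2$. ∎

## 5. Implications for previously studied MDPs

Throughout this section, $N\ge3$. Each constraint below has a feasible law and an infeasible law that keep their status when mixed with a small amount of any fixed law. It is therefore probabilistic with $V=Z$, and Theorem 4.2 applies to every objective function.

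### 5.1. Constraints that admit no consistent objective function

Let $C$ be an upper set of $U$. Suppose that $\mu$ and $\nu$ are both feasible or both infeasible, while a mixture of them has the opposite status. Then $U(\mu)=U(\nu)$. Suppose further that this situation persists when $\mu$ is replaced by $(1-t)\mu+t\delta_z$, for each $z$ and small $t>0$. Then $u(z)=U(\nu)$ for all $z$, so $u$ is constant.

Each of the following constraints has such a pair.

- **Variance**, as in [12, 14]. For $\mathsf{Var}[X]\le c$ with $c>0$, take two distant point masses and their midpoint.
- **Conditional tail expectation.** Consider $\mathsf{CTE}_\alpha[X]\le c$ with $0<\alpha<1$, where $\mathsf{CTE}_\alpha$ averages the highest $1-\alpha$ fraction of the cost. Take $\mu=\delta_{c-1}$. Let $\nu$ put mass $(1-\alpha)/2$ at $c-1+M$ and the rest at $c-1-M$. Both laws have value $c-1$. The mixture $(1-\alpha)\mu+\alpha\nu$ has value $c-1+\alpha M/2$, which exceeds $c$ for large $M$.
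- **Two or more expected costs**, as in [1]. For bounds $b_1,b_2$, take the sure costs $(b_1+1,b_2-3)$ and $(b_1-3,b_2+1)$, with any other costs strictly within their bounds. Both are infeasible, and their midpoint is strictly feasible.

Consequently, none of these is the initial constraint of a non-trivial consistent model. Iterated risk measures, thresholds that vary over time, and different later constraints do not change this conclusion.

### 5.2. A single expectation or chance constraint

Consider $\mathsf E[g(X)]\le b$, where $g$ takes values on both sides of $b$. A chance constraint is the case where $g$ is an indicator.

On a sufficiently large finite set $W$, take a law $x$ with support $W$ under which $\mathsf E[g(X)]=b$. Since $C$ is an upper set, every direction from $x$ that increases $U$ must not increase $\mathsf E[g(X)]$. Thus $u$ is a positive affine transformation of $-g$.

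From time 2 onward, the objective function can therefore depend only on the constrained quantity. At time 1, any other quantity can serve only to break ties. Consistency leaves no room for trading reward against cost at these times.

## 6. Conclusion

A constraint that stays satisfied over time does not ensure consistency. It must also stay satisfied when a later agent improves the continuation. For constraints on probabilities, this requirement forces the constraint and the later objective functions to express one expected utility.

The link between dynamic consistency and the independence axiom is classical [8, 10]. Kupper and Schachermayer [11] derive certainty equivalents and the entropic risk measure from law invariance and time-consistency. Beiglböck, Pesenti, and Sylvestre [4] obtain the entropic conclusion in two periods for monotone, cash-additive, normalized, relevant risk measures. Marthe, Garivier, and Vernade [13] and Ávila Pires et al. [3] study which fixed functionals dynamic programming can optimize. Pichler, Liu, and Shapiro [16] show the role of strict monotonicity under almost-sure constraints.

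These works do not treat a separate constraint on probabilities. Our theorems also do not subsume theirs. Definition 4.1 concerns every optimal policy, so it excludes criteria such as the worst case, which weaker notions of time-consistency admit.

The nearest precedent for the threshold form in Theorem 4.2 is due to Weber [19]. Under regularity conditions, he characterizes utility-based shortfall risk through consistent acceptance and rejection. Here the threshold comes from the interaction of the constraint with an otherwise arbitrary objective function, and no regularity is assumed.

Our criteria are fixed before the MDP is given. Consistency can be restored by carrying information from the initial problem or its solution into the later problems, as in [5, 6, 18]. Section 5 shows that, for the usual constraints, some such departure from fixed criteria is unavoidable. We leave open an explicit classification for two steps, and the extension of Theorem 4.4 to constraints and to infinite sets of outcomes.
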